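\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\G{\mathbf{G}}
\def\P{\mathbf{P}}
\def\a{\mathbf{a}}
\def\b{\mathbf{b}}
\def\e{\mathbf{e}}
\def\u{\mathbf{u}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\F{\mathcal{F}}
\def\vol{{\rm vol}\,}

\begin{document}
\title{Symmetry breaking in the generalized L\"owner-John problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Lasserre's generalization of the L\"owner-John problem, one seeks a form $g$ of even degree $d$ and a center $\a\in\R^n$ such that $\{\x:g(\x-\a)\leq1\}$ contains a given set $\K$ and has least volume. If $d=2$ and $\K$ is a symmetric convex body, the optimal center is the center of symmetry. We show that this fails for every even $d\geq4$. In all large dimensions there is a symmetric convex body which has a continuum of optimal centers, and for which moving the center divides the volume by at least $\exp(cn)$, with $c=c(d)>0$. For $d\geq6$ the body can be taken smooth and nearly Euclidean, and yet every optimal center satisfies $\Vert\a\Vert_\K\geq cn$. These orders in $n$ are best possible: for every symmetric convex body the gain is at most $2^{n(1-2/d)}$, and every optimal center satisfies $\Vert\a\Vert_\K\leq2n(1-2/d)$. Uniqueness also fails in the plane, for the regular polygon with $d-1$ vertices and every even $d\geq4$.
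\end{abstract}

\maketitle

\section{Introduction}

Every convex body $\K\subset\R^n$ lies in a unique ellipsoid of least volume, and this ellipsoid is characterized by finitely many contact points; see John \cite{john} and the survey of Henk \cite{henk}. Its center belongs to $\K$ and is fixed by all symmetries of $\K$. In particular, if $\K=-\K$ then nothing is lost by placing the center at the origin in advance.

Lasserre \cite{lasserre} replaced quadratic forms with forms (homogeneous polynomials) of any even degree $d$, and considered two problems.

\medskip
{\em $\P_0$: Minimize the volume of $\{\x:g(\x)\leq1\}$ over the forms $g$ of degree $d$ for which this set contains $\K$.}

\medskip
{\em $\P$: Minimize the volume of $\{\x:g(\x-\a)\leq1\}$ over the forms $g$ of degree $d$ and the centers $\a\in\R^n$ for which this set contains $\K$.}

\medskip
He proved that $\P_0$ is a convex problem with a unique solution, although the enclosing sets need not be convex, and he extended John's conditions to it. For $\P$ he obtained existence and, under an interiority assumption, necessary conditions. He pointed out that convexity is lost and that his argument does not give uniqueness, but no counterexample appears in \cite{lasserre}.

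\subsection*{The role of the center}

Related work concerns forms with a fixed center.

$\bullet$ Alonso-Guti\'errez, Gonz\'alez Merino and Villa \cite{agv} extended $\P_0$ to log-concave functions. The ratio between the value of $\P_0$ and the volume of $\K$ is studied in \cite{agv,gv}. In \cite[\S4]{gv} it is observed that a non-symmetric body should first be translated.

$\bullet$ Kozhasov and Lasserre \cite{kl} minimized the volume of a sublevel set under a constraint on the norm of the form.

$\bullet$ Barvinok \cite{barvinok} bounded the distortion in the approximation of a norm by the root of a form, and Li \cite{li} showed that the cross-polytope attains the order of this bound in degrees up to $2n$. For approximation by forms of growing degree in fixed dimension, see Colbrook \cite{colbrook}.

\smallskip
To our knowledge, the following questions on $\P$ have remained unanswered. Is the optimal center of a convex body unique? Does it belong to the body? And does $\P$ reduce to $\P_0$ when the body is symmetric?

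The last question seems the most likely to have a positive answer. If $\K=-\K$ lies in $\G+\a$, where $\G=\{g\leq1\}$, then it also lies in $\G-\a$. So a translated set has to cover two copies of $\K$, and when $\G$ is convex it follows that $\K\subset\G$.

\subsection*{Contribution}

We answer the three questions in the negative, and we determine the order in $n$ of the failure. The constants $c,C>0$ below depend on $d$.

- (a) For every even $d\geq4$ and all large $n$, there is a symmetric convex body for which the value of $\P_0$ is at least $\exp(cn)$ times the value of $\P$. Its optimal centers contain a sphere whose dimension is proportional to $n$ (Theorems \ref{th-main} and \ref{th-four}).

- (b) For $d\geq6$ an explicit smooth body, close to the Euclidean ball, has this property, and \emph{all} its optimal centers satisfy $\Vert\a\Vert_\K\geq cn$. More precisely, confining the center to $R\,\K$ multiplies the volume by at least $c\exp(cn/(1+R))$, for every $R\geq0$ (Theorem \ref{th-main}).

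- (c) These bounds are sharp up to the constants. For every symmetric convex body, the ratio between the two values is at most $2^{n(1-2/d)}$, the optimal centers lie in $2n(1-2/d)\,\K$, and confining the center to $R\,\K$ costs at most $\exp(Cn/(1+R))$ (Theorem \ref{th-upper}).

- (d) In the plane, for every even $d\geq4$, the regular polygon with $d-1$ vertices has at least $d-1$ optimal centers (Theorem \ref{th-polygon}).

We do not know whether (b) holds for $d=4$.

\subsection*{On the computational side}

A natural approach to $\P$ is to solve the convex problem with a fixed center and then move the center by local descent. For a symmetric convex body the origin is always a strict local minimizer (Theorem \ref{th-upper}(d)). Hence such a method, started at the origin, stops at once, and by (a) its output may be exponentially too large. By (b), for $d\geq6$ the same is true of an exhaustive search over all centers in $\K$. On the other hand, (c) gives an explicit region that contains all optimal centers. It also shows that for symmetric convex bodies, $\P_0$ approximates the $n$-th root of the value of $\P$ within a factor smaller than $2$.

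\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

Throughout, $d=2k$ is even and $\vert\cdot\vert$ is the Euclidean norm. A convex body is a compact convex set with nonempty interior. It is symmetric if $\K=-\K$, and then $\Vert\cdot\Vert=\Vert\cdot\Vert_\K$ is the norm with unit ball $\K$.

As in \cite{lasserre}, $\P[\x]_d$ is the cone of forms of degree $d$ whose sublevel set $\{g\leq1\}$ has finite volume. Such forms are nonnegative. For a convex body $\K$, define
\[
\rho(\a):=\min_{g\in\P[\x]_d}\big\{\vol\{g\leq1\}\::\:g\leq1\mbox{ on }\K-\a\big\},
\qquad \rho^*:=\min_{\a\in\R^n}\rho(\a).
\]
Thus $\rho(0)$ is the value of $\P_0$ and $\rho^*$ is the value of $\P$. Both minima are attained, the first by a unique form \cite[Theorems 3.2(a) and 4.1(a)]{lasserre}. We call $\a$ an \emph{optimal center} if $\rho(\a)=\rho^*$. A set of finite positive volume has at most one center of symmetry, so distinct optimal centers give distinct optimal sets.

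\subsection{Some preliminary results}

For a nonnegative form $g$ of degree $d$ and $\lambda>0$,
\begin{equation}\label{volume}
\int_{\R^n}\exp(-\lambda g)\,d\x\,=\,\Gamma(1+n/d)\,\lambda^{-n/d}\,\vol\{g\leq1\};
\end{equation}
see \cite{ms} and \cite[Theorem 2.2 and Corollary 2.3]{lasserre}. By homogeneity, for $g\in\P[\x]_d$ and $M>0$,
\begin{equation}\label{rescale}
g\leq M\mbox{ on }\K-\a\quad\Longrightarrow\quad\rho(\a)\leq M^{n/d}\,\vol\{g\leq1\}.
\end{equation}

We also use three classical facts. The first two are the inequalities of Chebyshev and Markov (see e.g. \cite{be}), and the third is the equivalence of norms in finite dimension.

\begin{lemma}\label{classical}
{\rm (a)} If a univariate polynomial of degree at most $d$ has absolute value at most $1$ on $[-1,1]$, then its coefficient of degree $d$ is at most $2^{d-1}$.

{\rm (b)} The derivative of such a polynomial is at most $d^2$ on $[-1,1]$.

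{\rm (c)} Let $D\subset\R^m$ have nonempty interior. The polynomials of degree at most $d$ with absolute value at most $1$ on $D$ have coefficients bounded in terms of $d$ and $D$.
\end{lemma}

A norm $N$ on $\R^m$ is \emph{unconditional} if it is invariant under sign changes of the coordinates. It is then nondecreasing in each coordinate on $\R^m_+$, and so $N(\vert\x_1\vert,\ldots,\vert\x_m\vert)$ is a norm on any product of $m$ Euclidean spaces.

\begin{lemma}\label{convex}
Let $0<w\leq1$ and write $\x=(\x_1,\x_2)\in\R^{n_1}\times\R^{n_2}$. The formula
\begin{equation}\label{norm}
\Vert\x\Vert^2\,:=\,\vert\x\vert^2+\frac{w\,\vert\x\vert^2\,\vert\x_2\vert^2}{w\,\vert\x\vert^2+\vert\x_2\vert^2},\qquad\x\neq0,
\end{equation}
defines a norm. It is real analytic off the origin, and $\vert\x\vert\leq\Vert\x\Vert\leq\sqrt{1+w}\,\vert\x\vert$.
\end{lemma}

\begin{proof}
Only convexity needs a proof, and we may assume $n_1=n_2=1$. At the point $(\cos\vartheta,\sin\vartheta)$ the right-hand side of (\ref{norm}) equals $F(\vartheta)=1+wv/(1+v)$, where $v=w^{-1}\sin^2\vartheta$. Convexity means $\sqrt F+(\sqrt F)''\geq0$, that is, $4F^2+2FF''-F'^2\geq0$. We have
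\[
F'=\frac{\sin2\vartheta}{(1+v)^2},\qquad
F''=\frac{2-6v}{(1+v)^3}\,\cos^2\vartheta-\frac{2wv}{(1+v)^2}.
\]
The first term of $F''$ is at least $-1/2$, because $(1+v)^3+4-12v=(v-1)^2(v+5)$. So is the second, because $(1+v)^2\geq4v$. As $\vert F'\vert\leq1$ and $F\geq1$, we get $4F^2+2FF''-F'^2\geq4F^2-2F-1>0$.
\end{proof}

\section{Main result}

Let $\K_{n,w}\subset\R^n$ be the unit ball of the norm (\ref{norm}), with $n_2=\lfloor wn\rfloor$ and $n_1=n-n_2$.

\begin{thm}\label{th-main}
For every even $d\geq6$ there is $w_0\in(0,1/2]$ with the following property. For each $w\in(0,w_0]$ there are $c>0$ and $n_0$, depending only on $d$ and $w$, such that for $n\geq n_0$ and $\K=\K_{n,w}$:

{\rm (a)} For every $\a\in\R^n$,
\begin{equation}\label{profile}
\rho(\a)\,\geq\,c\,\exp\Big(\frac{c\,n}{1+\Vert\a\Vert}\Big)\,\rho^*.
\end{equation}

{\rm (b)} Every $\a\in\K$ satisfies $\rho(\a)\geq\exp(cn)\,\rho^*$, and every optimal center satisfies $\Vert\a\Vert\geq cn$.

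{\rm (c)} The set of optimal centers contains a sphere of dimension $\lfloor wn\rfloor-1$.
\end{thm}

In degree four we use a different body.

\begin{thm}\label{th-four}
Let $d=4$. There are $c>0$ and $n_0$ such that for every $n\geq n_0$, some symmetric convex body in $\R^n$ satisfies $\rho(0)\geq\exp(cn)\,\rho^*$. Its set of optimal centers contains a sphere of dimension $\lfloor n/8\rfloor-1$.
\end{thm}

Both proofs are in \S\ref{appendix}. Together with the uniqueness of the L\"owner-John ellipsoid, the two theorems give:

\begin{corollary}
Problems $\P_0$ and $\P$ have the same value for all symmetric convex bodies in all dimensions if and only if $d=2$.
\end{corollary}

\subsection{On the position of the center}

We describe informally why the center moves away. For $\x\perp\a$, the expression $g(\x-t\a)$ is a form in $(\x,t)$, and if $\a$ is remote then $t$ is almost equal to $1$ on $\K-\a$. A remote center therefore lets us use polynomials in $\x$ that are not homogeneous. For $d=2$, passing from $\K$ to $\K\times\{1\}$ is the usual reduction to a centered problem; see Titterington \cite{titterington}.

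On $\partial\K\times\{1\}$ one has $t^2=\Vert\x\Vert^2$. So the new variable supplies a quantity which is not a polynomial in $\x$. We use it to construct a form $h$ which is at most $1$ on $\partial\K\times\{1\}$, and whose sublevel set is exponentially smaller than any feasible one. This form is not feasible, as it exceeds $1$ inside $\K$.

However, a polynomial $g(\x-\a)$ that is at most $1$ on $\K$ must stay below $1$ inside $\K$, by a margin of order $1/(1+\Vert\a\Vert)$. Hence it can be mixed with $h$ in a proportion of that order, which divides the volume by $\exp(cn/(1+\Vert\a\Vert))$. To realize the mixture one moves the center to distance $n$, and this costs only a factor of order $n/\Vert\a\Vert$. The gain exceeds the cost until $\Vert\a\Vert$ is of order $n$.

\section*{Example}

High dimension is not needed for the failure of uniqueness.

\begin{thm}\label{th-polygon}
Let $d\geq4$ be even and let $\K\subset\R^2$ be a regular polygon with $d-1$ vertices. Then the centroid of $\K$ is not an optimal center, and $\P$ has at least $d-1$ optimal solutions.
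\end{thm}

\begin{proof}
Identify $\R^2$ with $\C$, and take the roots of unity of order $d-1$ as vertices. On the unit circle, a form $g$ of degree $d$ is a trigonometric polynomial whose frequencies are even and at most $d$ in absolute value. None of the nonzero ones is a multiple of $d-1$. So the mean of $g$ on the circle equals its mean on the vertices. If $g\in\P[\x]_d$ and $g\leq1$ on $\K$, Jensen's inequality gives
\[
\vol\{g\leq1\}=\frac12\int_0^{2\pi}g({\rm e}^{i\vartheta})^{-1/k}\,d\vartheta\,\geq\,\pi.
\]
Hence $\rho(0)=\pi$. Next, for small $\epsilon>0$ consider
\[
g_\epsilon(z):=(1+3k^2\epsilon^2)\,\vert z\vert^d+d\,\epsilon\,{\rm Re}\,z^d-k(k-1)\,\epsilon^2\,\vert z\vert^{d-2}\,{\rm Re}\,z^2.
\]
At a vertex $\zeta={\rm e}^{i\vartheta}$ we have $\zeta^{d-1}=1$, and
\begin{align*}
\vert\zeta-\epsilon\vert^d&=1-d\epsilon\cos\vartheta+\epsilon^2\big(k^2+k(k-1)\cos2\vartheta\big)+O(\epsilon^3),\\
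{\rm Re}\,(\zeta-\epsilon)^d&=\cos\vartheta-d\epsilon+O(\epsilon^2).
\end{align*}
Therefore $g_\epsilon(\zeta-\epsilon)=1+O(\epsilon^3)$. The Hessian of $\vert z\vert^d$ is positive definite on the circle, so $g_\epsilon$ is convex for small $\epsilon$. Thus $g_\epsilon\leq1+O(\epsilon^3)$ on $\K-\epsilon$. On the other hand,
\[
\frac12\int_0^{2\pi}g_\epsilon({\rm e}^{i\vartheta})^{-1/k}\,d\vartheta=\pi\big(1-3k\epsilon^2+(k+1)\epsilon^2+O(\epsilon^3)\big).
\]
By (\ref{rescale}), $\rho(\epsilon)\leq\pi(1-(d-1)\epsilon^2+O(\epsilon^3))<\rho(0)$. So an optimal center is nonzero, and its $d-1$ images under the rotations of $\K$ are optimal too.
\end{proof}

For instance, a triangle has at least three optimal quartics.

\section{The general case}

We now consider arbitrary symmetric convex bodies. The next result shows that only the constants can be improved in Theorem \ref{th-main}(a)-(b) and in the volume bound of Theorem \ref{th-four}. For $d=2$, parts (a) and (b) reduce to the classical statements.

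\begin{thm}\label{th-upper}
Let $d\geq2$ be even. There are $c,C>0$, depending only on $d$, such that for every $n$ and every symmetric convex body $\K\subset\R^n$:

{\rm (a)} $\rho(0)\leq2^{n(1-2/d)}\,\rho^*$.

{\rm (b)} Every optimal center satisfies $\Vert\a\Vert\leq2n(1-2/d)$.

{\rm (c)} For every $R\geq0$ there is $\b\in R\,\K$ with $\rho(\b)\leq\exp\big(Cn/(1+R)\big)\,\rho^*$.

{\rm (d)} $\rho(\a)>\rho(0)$ whenever $0<\Vert\a\Vert\leq c/n$.
\end{thm}

\begin{proof}
For $\a\neq0$, let $f$ be a linear functional with $\vert f\vert\leq1$ on $\K$ and $f(\a)=\Vert\a\Vert$. The map $\x\mapsto\x+sf(\x)\a$ has determinant $1+s\Vert\a\Vert$.

In (a)-(c), let $(g,\a)$ be an optimal solution of $\P$, and put $g_\a(\x):=g(\x-\a)$. For $\x\in\K$ the polynomial
\begin{equation}\label{chord}
\lambda\mapsto g_\a(\lambda\x)=\sum_{j=0}^d\pi_j(\x)\,\lambda^j
\end{equation}
maps $[-1,1]$ into $[0,1]$, and $\pi_d=g$.

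(a) Lemma \ref{classical}(a), applied to $2g_\a(\lambda\x)-1$, gives $g\leq2^{d-2}$ on $\K$. Now use (\ref{rescale}).

(b) Assume $\a\neq0$. Put $\beta:=2/k-1$ and $T_\epsilon\x:=\x+\epsilon(f(\x)+\beta)\a$ for $\epsilon>0$. The polynomial $g_\a\circ T_\epsilon$ is a translate of a form, and its sublevel set has volume $\rho^*/(1+\epsilon\Vert\a\Vert)$. By (\ref{rescale}) there is $\x_\epsilon\in\K$ with
\[
(1+\epsilon\Vert\a\Vert)^{d/n}\leq g_\a(T_\epsilon\x_\epsilon)\leq1+\epsilon\,(f(\x_\epsilon)+\beta)\,\langle\nabla g_\a(\x_\epsilon),\a\rangle+O(\epsilon^2).
\]
Let $\x$ be a limit point of $\x_\epsilon$ as $\epsilon\downarrow0$. Then $g_\a(\x)=1$ and
\[
\Vert\a\Vert/n\,\leq\,(f(\x)+\beta)\,\alpha,\qquad\mbox{where }\alpha:=\langle\nabla g_\a(\x),\a\rangle/d.
\]
By Euler's identity, $\langle\nabla g_\a(\x),\x\rangle=d(1+\alpha)$. This is the derivative of (\ref{chord}) at $\lambda=1$. It is nonnegative because the maximum on $[-1,1]$ is attained there, and it is at most $d^2/2$ by Lemma \ref{classical}(b). So $\alpha\in[-1,k-1]$, while $f(\x)+\beta\in[2/k-2,2/k]$. Their product is at most $2-2/k=2(1-2/d)$.

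(c) By (a) we may assume $R\geq1$, and clearly we may assume $\mu:=\Vert\a\Vert/R>1$. Let $T\x:=\x+s(\x)\a$, where $s(\x):=(\mu-1)f(\x)/\Vert\a\Vert$, and let $\b:=\a/\mu$. Then $\det T=\mu$, $T\b=\a$ and $\Vert\b\Vert=R$. For $\x\in\K$ we have $\vert s(\x)\vert\leq1/R$, and the $\pi_j(\x)$ are bounded in terms of $d$. Hence
\[
g(T(\x-\b))=\sum_{j=0}^d\pi_j(\x)\,(1-s(\x))^{d-j}\leq g_\a(\x)+C/R\leq1+C/R.
\]
By (\ref{rescale}), $\rho(\b)\leq(1+C/R)^{n/d}\rho^*/\mu$, which gives the claim.

(d) Let $R:=\Vert\a\Vert\in(0,1/2]$, and let $g$ attain $\rho(\a)$. Since $\K/2\subset\K-\a$, we have $0\leq g\leq2^d\Vert\cdot\Vert^d$. So for $\x\in\K$ the polynomial $\lambda\mapsto g(\x+\lambda\a/R)$ has second derivative bounded on $[-1,1]$ in terms of $d$. By symmetry it is at most $1$ at both points $\pm R$, hence at most $1+CR^2$ between them. Applying (\ref{rescale}) to the form $g(\x+f(\x)\a)$ gives
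\[
\rho(0)\leq\frac{(1+CR^2)^{n/d}}{1+R}\,\rho(\a).
\]
The factor is smaller than $1$ if $R\leq c/n$ and $c$ is small enough.
\end{proof}

\section{Conclusion}

For no even $d\geq4$ can the existence theorem for $\P$ be improved to a uniqueness theorem, even for symmetric convex bodies. For each even $d\geq6$, the largest possible norm of an optimal center of such a body is of order exactly $n$ as $n\to\infty$. The worst-case cost of confining the center to $R\,\K$ is, up to a constant factor, exponential in $n/(1+R)$.

Our lower bounds have small constants, which depend on $d$. We do not know whether they can be made independent of $d$, nor how far from a symmetric convex body an optimal center can lie when $d=4$.

\section{Appendix}\label{appendix}

\subsection{Reduction to a fixed number of variables}\label{reduction}

Fix $m\geq2$, positive weights $w_1,\ldots,w_m$ with sum $1$, and an unconditional norm $N$ on $\R^m$. For $\u\in\R^m_+$ put
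\[
r(\u):=N(\sqrt{u_1},\ldots,\sqrt{u_m}),\qquad\Phi(\u):=\prod_{i=1}^mu_i^{kw_i},
\]
and let $D:=\{\u\in\R^m_+:r(\u)\leq1\}$. Write $\R^n=\R^{n_1}\times\cdots\times\R^{n_m}$, with $n_i=\lfloor w_in\rfloor$ for $i\geq2$. Then $\vert n_i-w_in\vert\leq m$ for all $i$. We take $n$ so large that all $n_i\geq3$. Put $\u(\x):=(\vert\x_1\vert^2,\ldots,\vert\x_m\vert^2)$, and let $\K$ be the unit ball of the norm $\Vert\x\Vert=r(\u(\x))$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $N$ and the weights. They may change from line to line, and they never depend on $n$ or on the center. For instance, $c\vert\x\vert\leq\Vert\x\Vert\leq C\vert\x\vert$.

Let $\mathcal{C}$ be the cone of forms $p(\u,\tau)$ of degree $k$ in $m+1$ variables that are nonnegative on $\R^{m+1}_+$, and let
\[
\F:=\{p\in\mathcal{C}\::\:p(\u,1)\leq1\mbox{ for all }\u\in D\}.
\]
This set does not depend on $n$, and it is bounded by Lemma \ref{classical}(c). For $p\in\mathcal{C}$ define
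\[
J(p):=\int_{\R^m_+\times\R}\exp\big(-n\,p(\u,t^2)\big)\,\omega(\u)\,d\u\,dt,\qquad
\omega(\u):=\prod_{i=1}^mu_i^{(n_i-3)/2},
\]
and let $J^*:=\inf_{p\in\F}J(p)$. A small positive multiple of
\[
E(\u,\tau):=(u_1+\cdots+u_m+\tau)^k
\]
belongs to $\F$, so $J^*<\infty$. By a change of variables and by H\"older's inequality, for $\lambda>0$ and $0<\theta<1$,
\begin{equation}\label{holder}
J(\lambda p)=\lambda^{-(n-m+1)/d}J(p),\qquad J((1-\theta)p+\theta h)\leq J(p)^{1-\theta}J(h)^\theta.
\end{equation}

With $s_j:=\pi^{j/2}/\Gamma(j/2)$, polar coordinates and Stirling's formula give
\begin{equation}\label{polar}
\int_{\R^j}F(\vert\x\vert^2)\,d\x=s_j\int_0^\infty F(u)\,u^{j/2-1}\,du,\qquad
\frac{c}{\sqrt n}\leq\frac{s_{n_i}}{s_{n_i-1}}\leq\frac{C}{\sqrt n}.
\end{equation}
By (\ref{volume}) there is $\gamma_n>0$ such that for every nonnegative form $g$ of degree $d$,
\begin{equation}\label{gamma}
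\gamma_n\,\vol\{g\leq1\}=\frac{n^{(m-1)/2}}{\prod_is_{n_i-1}}\int_{\R^n}\exp(-ng)\,d\x.
\end{equation}

The next two lemmas compare $\rho$ with $J$. The powers of $n$ in them matter: a polynomial loss would only give the distance $n/\log n$ in Theorem \ref{th-main}.

\begin{lemma}\label{up}
$\gamma_n\,\rho^*\leq C\,n\,J^*$.
\end{lemma}

\begin{proof}
Let $p\in\F$ with $J(p)<\infty$. Take a unit vector $\e$ in the first block $\R^{n_1}$, and put $\a:=-n\e$. Define a nonnegative form of degree $d$ by
\[
g(\x+nt\e):=p(\u(\x),t^2)+\vert\x\vert^d/n,\qquad\x\perp\e,\quad t\in\R.
\]
If $\x+nt\e\in\K-\a$, then $\x+n(t-1)\e\in\K$. This implies $\vert t-1\vert\leq C/n$ and, by monotonicity of $N$, $\u(\x)\in D$. Since $\F$ is bounded, $g\leq1+C/n$ on $\K-\a$. By (\ref{rescale}), $\rho^*\leq C\,\vol\{g\leq1\}$. By (\ref{polar}), the integral of $\exp(-ng)$ equals
\[
n\,s_{n_1-1}\prod_{i\geq2}s_{n_i}\int\exp(-np(\u,t^2))\,\Big[\exp(-E(\u,0))\prod_{i\geq2}\sqrt{u_i}\Big]\,\omega(\u)\,d\u\,dt.
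\]
The bracket is at most $C$. So (\ref{polar}) and (\ref{gamma}) give $\gamma_n\vol\{g\leq1\}\leq CnJ(p)$.
\end{proof}

\begin{lemma}\label{down}
For every $\a\neq0$ there is $p\in\F$ such that $\gamma_n\,\rho(\a)\geq c\,\Vert\a\Vert\,J(p)$ and
\begin{equation}\label{margin}
p(\u,1)\leq1-\frac{1-r(\u)}{2(1+\Vert\a\Vert)},\qquad\forall\,\u\in D.
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ attain $\rho(\a)$, and put $R:=\Vert\a\Vert$. For $\x\in\K$ let $\lambda:=(1+R)/(\Vert\x\Vert+R)\geq1$. The point $\lambda\x-(\lambda-1)\a$ has norm at most $1$, so $\lambda(\x-\a)\in\K-\a$. Hence
\begin{equation}\label{margin0}
g(\x-\a)\leq\lambda^{-d}\leq\lambda^{-1}=1-\frac{1-\Vert\x\Vert}{1+R},\qquad\forall\,\x\in\K.
\end{equation}

Choose a unit vector in each block so that $\a$ belongs to the span $Z$ of these vectors. Let $H:=Z^\perp\cong\prod_i\R^{n_i-1}$ and $Y:=Z\cap\a^\perp$, so that $\dim Y=m-1$. Put
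\[
F(\x,\y,t):=g(\x+\y-t\a),\qquad(\x,\y,t)\in H\times Y\times\R.
\]
Then $\int\exp(-ng)=\vert\a\vert\int\exp(-nF)$.

We first remove $\y$. For unit vectors $\hat\x\in H$ and $\hat\y\in Y$, consider the ternary form $F(\alpha\hat\x,\beta\hat\y,t)$. It takes values in $[0,1]$ when $t=1$ and $\alpha^2+\beta^2\leq c$. By Lemma \ref{classical}(c) its coefficients are at most $C$ in absolute value. Therefore
\[
\tfrac12\big(F(\x,\y,t)+F(\x,-\y,t)\big)\leq F(\x,0,t)+C\vert\y\vert^2\big(\vert\x\vert^2+\vert\y\vert^2+t^2\big)^{k-1}.
\]
If $\vert\y\vert^2\leq1/n$, the last term is at most $C_1\big(1+E(\u(\x),t^2)\big)/n$ for some constant $C_1$. Integrate over these $\y$ only, and use the convexity of the exponential for the pair $\pm\y$. This gives
\[
\int\exp(-nF)\geq c\,n^{-(m-1)/2}\int_{H\times\R}\exp\big(-nF(\x,0,t)-C_1E(\u(\x),t^2)\big)\,d\x\,dt.
\]

Next, average $F(\x,0,t)$ over the group $\prod_iO(n_i-1)$ acting on $H$. The average is a polynomial in $\u(\x)$ and $t$. As $d$ is even, it equals $p_0(\u(\x),t^2)$ for some $p_0\in\mathcal{C}$. By Jensen's inequality, replacing $F(\x,0,t)$ with its average does not increase the last integral. Thus, by (\ref{polar}) and (\ref{gamma}),
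\[
\gamma_n\,\rho(\a)\geq c\,\vert\a\vert\,J(p_0+C_1E/n).
\]
By (\ref{margin0}), $p_0(\u,1)\leq1-(1-r(\u))/(1+R)$ on $D$. Let $C_2:=C_1\max_DE(\cdot,1)$ and
\[
p:=\frac{p_0+C_1E/n}{1+C_2/n}.
\]
We may assume $n\geq C_2$, and then $p$ satisfies (\ref{margin}). Finally, $J(p_0+C_1E/n)\geq cJ(p)$ by (\ref{holder}).
\end{proof}

The last lemma is a simple instance of Laplace's method.

\begin{lemma}\label{laplace}
Fix $\lambda>0$ and $\b\in(0,\infty)^m$.

{\rm (a)} If $p\in\mathcal{C}$ has no zero in $\R^{m+1}_+\setminus\{0\}$ and $p(\u,\tau)\geq\lambda\Phi(\u)$ on $\R^{m+1}_+$, then $J(p)\leq C\,({\rm e}d\lambda)^{-n/d}$.

{\rm (b)} If $p(\b,1)\leq\lambda\Phi(\b)$ for all $p\in\F$, then $J^*\geq c\,n^{-m-1}({\rm e}d\lambda)^{-n/d}$.

{\rm (c)} If $p(\b,1)\leq\lambda\Phi(\b)$ for all $p\in\F$ that do not depend on $\tau$, then $\gamma_n\,\rho(0)\geq c\,n^{-m-1}({\rm e}d\lambda)^{-n/d}$.

Here $C$ may also depend on $p$ and $\lambda$, and $c$ on $\b$ and $\lambda$.
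\end{lemma}

\begin{proof}
(a) Fix $B$ with $Bw_i\geq m+3$ for all $i$, and let $n>B$. Then $\omega=\Phi^{(n-B)/d}\prod_iu_i^{\beta_i}$ with $0\leq\beta_i\leq C$. The maximum of $X^{1/d}\exp(-\lambda X)$ over $X\geq0$ is $({\rm e}d\lambda)^{-1/d}$. Hence
\[
\exp(-np)\,\omega\,\leq\,({\rm e}d\lambda)^{-(n-B)/d}\,\exp(-Bp)\prod_i(1+u_i)^C.
\]
The right-hand side is integrable, because $p$ dominates a positive multiple of $E$.

(b) Choose $\mu>0$ with $\Phi(\mu^2\b)=1/(d\lambda)$. At $(\u,t)=(\mu^2\b,\mu)$ every $p\in\F$ satisfies $p(\u,t^2)\leq1/d$. Since $\F$ is bounded, on the cube $(\mu^2\b,\mu)+[0,1/n]^{m+1}$ we have $np\leq n/d+C$ and $\omega\geq c\,(d\lambda)^{-n/d}$. Integrate over this cube.

(c) By uniqueness, the solution of $\P_0$ is invariant under $\prod_iO(n_i)$. So it equals $p(\u(\x))$ for some $p\in\F$ that does not depend on $\tau$. By (\ref{polar}) and (\ref{gamma}),
\[
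\gamma_n\,\rho(0)\geq c\,n^{-1/2}\int_{\R^m_+}\exp(-np)\,\omega(\u)\prod_i\sqrt{u_i}\,d\u.
\]
Integrate over $\mu^2\b+[0,1/n]^m$ as in (b).
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}

\begin{proof}
We apply \S\ref{reduction} with $m=2$, weights $(1-w,w)$, and the norm of Lemma \ref{convex}. Here $0<w\leq1/2$. Put
\[
q:=u_1+u_2,\qquad v:=\frac{u_2}{wq}\in[0,1/w],\qquad\psi(v):=\frac{v}{1+v}.
\]
Then
\begin{equation}\label{rphi}
r^2=q\,(1+w\psi(v)),\qquad\Phi=q^k(1-wv)^{k(1-w)}(wv)^{kw}.
\end{equation}
Let $v_0$ minimize $\varphi(v):=v+\psi(v)-\log v$ on $(0,\infty)$. As $1/v_0=1+\psi'(v_0)$, we have $v_0<1$. Put
\[
L:=kw\,(\varphi(v_0)-\log w),\qquad\delta:=\psi(v_0)-\tfrac12\psi(2v_0)>0.
\]
In Steps 1 and 2, the constants implied by $O(\cdot)$ depend only on $d$, and not on $w$.

\medskip
\noindent\emph{Step 1: a form that is feasible on the boundary.} Since $k\geq3$,
\[
h_0(\u,\tau):=q^k+\frac kw\,q^{k-2}(\tau-q)^2+\frac k{w^2}\,q^{k-3}\,u_2\,\big((1+w)q-\tau\big)^2
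\]
belongs to $\mathcal{C}$. For $q>0$ and $\sigma:=(\tau-q)/(wq)$ it reads
\[
h_0=q^k+kq^{k-1}\big[wq\,\sigma^2+u_2\,(1-\sigma)^2\big].
\]
The bracket is smallest at $\sigma=\psi(v)$, where it equals $wq\,\psi(v)$. (This is the variational formula for the parallel sum of $wq$ and $u_2$; see \cite{ad}.) By (\ref{rphi}), $\sigma=\psi(v)$ means $\tau=r^2$. Hence
\[
h_0(\u,\tau)\geq q^k(1+kw\psi(v)),\qquad\mbox{with equality if }\tau=r(\u)^2.
\]
Let $h:=(h_0+w^2\tau^k)/(1+w^2)$, which has no zero in $\R^3_+\setminus\{0\}$. Bernoulli's inequality gives $q^k(1+kw\psi(v))\leq r^{2k}$, and so
\begin{equation}\label{boundary}
h(\u,1)\leq1\qquad\mbox{whenever }r(\u)=1.
\end{equation}
Where $\Phi>0$, use (\ref{rphi}) and $\log(1-wv)\leq-wv$ to get, uniformly in $(\u,\tau)$,
\[
\log(h/\Phi)\geq kw\,\big(\varphi(v)-wv-\log w\big)-O(w^2).
\]
A minimizer of $\varphi(v)-wv$ on $(0,\infty)$ satisfies $1/v=1-w+\psi'(v)\geq1/2$. So the minimum is at least $\varphi(v_0)-2w$. We conclude that
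\begin{equation}\label{lambda1}
h\geq\lambda_1\Phi\mbox{ on }\R^3_+,\qquad\mbox{where }\log\lambda_1=L+O(w^2).
\end{equation}

\medskip
\noindent\emph{Step 2: forms that are feasible on all of $D$.} For every $w$, the set $D$ lies between the triangles $\{q\leq1/2\}$ and $\{q\leq1\}$ of $\R^2_+$. By Lemma \ref{classical}(c), for $p\in\F$ the second derivatives of $p(\cdot,1)$ are $O(1)$ on the larger triangle. The two points
\[
\u'=(1,0),\qquad\u''=\frac{(1-2wv_0,\;2wv_0)}{1+w\psi(2v_0)}
\]
belong to $D$, and $\vert\u'-\u''\vert=O(w)$. So their midpoint $\b$ satisfies $p(\b,1)\leq1+O(w^2)$ for all $p\in\F$. Its coordinates are
\[
b_1=1-wv_0-\tfrac w2\,\psi(2v_0)+O(w^2),\qquad b_2=wv_0\,(1+O(w)).
\]
Therefore
\begin{align*}
\log\Phi(\b)&=kw\big(\log w+\log v_0-v_0-\tfrac12\psi(2v_0)\big)+O(w^2)\\
&=-L+kw\delta+O(w^2).
\end{align*}
It follows that
\begin{equation}\label{lambda2}
p(\b,1)\leq\lambda_2\Phi(\b)\mbox{ for all }p\in\F,\quad\mbox{where }\log\lambda_2=L-kw\delta+O(w^2).
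\end{equation}

As $\delta$ is an absolute constant, there is $w_0=w_0(d)$ such that $\lambda_1>\lambda_2$ for $w\leq w_0$. Fix such a $w$. From now on constants may depend on it. By (\ref{lambda1}), (\ref{lambda2}) and Lemma \ref{laplace}(a)-(b), we have $J^*>0$ and, for large $n$,
\begin{equation}\label{gap}
J(h)\leq\exp(-cn)\,J^*.
\end{equation}

\medskip
\noindent\emph{Step 3: mixing.} Every $\u\in D$ is within distance $1-r(\u)^2\leq2(1-r(\u))$ of a point where $r=1$, namely a point on the same ray. So by (\ref{boundary}) there is a constant $A\geq1$ with
\[
h(\u,1)\leq1+A\,(1-r(\u)),\qquad\forall\,\u\in D.
\]
Let $\a\neq0$ and $R:=\Vert\a\Vert$. Take $p$ from Lemma \ref{down}, and put $\theta:=1/(4A(1+R))$. Then $\theta A\leq(1-\theta)/(2(1+R))$, so (\ref{margin}) shows that $(1-\theta)p+\theta h\in\F$. By (\ref{holder}) and (\ref{gap}),
\[
J^*\leq J(p)^{1-\theta}\big(\exp(-cn)\,J^*\big)^\theta,
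\]
whence $J(p)\geq\exp(cn\theta)J^*$. Lemmas \ref{up} and \ref{down} now yield
\begin{equation}\label{almost}
\frac{\rho(\a)}{\rho^*}\geq c\,\frac Rn\,\exp\Big(\frac{cn}{1+R}\Big),\qquad\forall\,\a\neq0.
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.} Suppose $R\geq1$, and put $X:=n/(1+R)$. Then $R/n\geq1/(2X)$ and $\exp(cX/2)\geq cX/2$. So (\ref{almost}) gives (\ref{profile}) with a smaller constant.

If $1/n\leq R\leq1$, then (\ref{almost}) gives $\rho(\a)\geq cn^{-2}\exp(cn)\rho^*$. If $0\leq R<1/n$, choose $\a'$ with $\Vert\a'\Vert=1/n$. Since $\K/2\subset\K-\a$ and $\K-\a$ is convex,
\[
\K-\a'\subset(\K-\a)+(2/n)\K\subset(1+4/n)(\K-\a).
\]
Thus $\rho(\a')\leq{\rm e}^4\rho(\a)$ by (\ref{rescale}), and the same estimate holds for $\a$. Decreasing $c$, we obtain $\rho(\a)\geq\exp(cn)\rho^*$ for all $\a\in\K$ and large $n$. This proves (a) and the first part of (b).

For an optimal center, (\ref{profile}) gives $n/(1+\Vert\a\Vert)\leq C$, which is the second part of (b) when $n$ is large. Finally, the set of optimal centers is invariant under $O(n_1)\times O(n_2)$ and does not contain $0$. As $n_1\geq n_2$, this gives (c).
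\end{proof}

\subsection{Proof of Theorem \ref{th-four}}

The form $h_0$ is not a polynomial when $k=2$. In its place we use the fact that $\tau=t^2$ is nonnegative.

\begin{proof}
We apply \S\ref{reduction} with $m=3$ and weights $(3/4,1/8,1/8)$, so that $\Phi=u_1^{3/2}(u_2u_3)^{1/4}$. Put
\[
p_0(\u):=u_1(u_1+u_2+u_3),\qquad\b:=(1,\tfrac12,\tfrac12),\qquad\lambda_0:=2\sqrt2.
\]
By the inequality of arithmetic and geometric means, $p_0\geq\lambda_0\Phi$. In the open orthant, equality holds only on the ray through $\b$.

\medskip
\noindent\emph{Step 1: the body.} For $j=-1,0,1$ and small $\delta>0$, let
\[
\z^j:=\b+\big(0,\;j/2,\;\delta(3j^2-2)\big),\qquad\tau_j:=\sqrt{p_0(\z^j)},\qquad\u^j:=\z^j/\tau_j.
\]
Then $p_0(\u^j)=1$, and the numbers $\tau_j^2$ are $3/2+\delta$, $2-2\delta$ and $5/2+\delta$. By strict concavity of the square root, we can fix $\delta>0$ so that all $\z^j\in\R^3_+$, all $\tau_j^2<3$, and
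\begin{equation}\label{concave}
\tau_{-1}-2\tau_0+\tau_1<0.
\end{equation}
Let the unit ball of $N$ be the convex hull of the points
\begin{equation}\label{vertices}
\Big(\pm\sqrt{u^j_1},\,\pm\sqrt{u^j_2},\,\pm\sqrt{u^j_3}\Big),\qquad j=-1,0,1.
\end{equation}
We claim that
\begin{equation}\label{contact}
p_0\leq1\mbox{ on }D,\quad\mbox{with equality only at }\u^{-1},\u^0,\u^1.
\end{equation}
For $(\xi,\y)\in\R\times\R^2$, the inequality $p_0(\xi^2,y_1^2,y_2^2)\leq1$ reads $\vert\xi\vert\leq\chi(\vert\y\vert)$. Here $\chi$ is the inverse of the decreasing function $\xi\mapsto(\xi^{-2}-\xi^2)^{1/2}$ on $(0,1]$. The second derivative of this function is
\[
2(1-3\xi^4)\,\xi^{-6}\,(\xi^{-2}-\xi^2)^{-3/2}.
\]
So $\chi$ is strictly decreasing, and strictly concave on the interval where $\chi^4\geq1/3$. Hence $\y\mapsto\chi(\vert\y\vert)$ is strictly concave on the corresponding disc. The points (\ref{vertices}) satisfy $\vert\xi\vert=\chi(\vert\y\vert)$, and their $\y$-components lie in this disc because $\xi^4=\tau_j^{-2}>1/3$. Every other point of their convex hull therefore satisfies $\vert\xi\vert<\chi(\vert\y\vert)$. This proves (\ref{contact}).

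\medskip
\noindent\emph{Step 2: the centered problem.} With $\e_2,\e_3$ the last two unit vectors of $\R^3$, a direct computation gives
\[
\frac13\sum_j\z^j=\b,\qquad\frac13\sum_j\z^j(\z^j)^T=\b\b^T+\frac16\,\e_2\e_2^T+2\delta^2\,\e_3\e_3^T.
\]
Let $p\in\F$ be independent of $\tau$. It is a quadratic form in $\u$ with $p(\e_2),p(\e_3)\geq0$ and $p(\z^j)\leq\tau_j^2$. Hence
\[
p(\b)\leq\frac13\sum_j\tau_j^2=2=\lambda_0\Phi(\b).
\]
By Lemma \ref{laplace}(c),
\begin{equation}\label{centered}
\gamma_n\,\rho(0)\geq c\,n^{-4}\,(4{\rm e}\lambda_0)^{-n/4}.
\end{equation}

\medskip
\noindent\emph{Step 3: a better form that uses $\tau$.} Let $\eta:=-\delta(\tau_{-1}-2\tau_0+\tau_1)/12$, which is positive by (\ref{concave}), and let
\[
Q_0(\u,\tau):=(u_3-u_1/2)\,\tau+\eta\,\tau^2.
\]
The mean of the three numbers $Q_0(\z^j,\tau_j)$ is $-4\eta+2\eta=-2\eta$. The vectors $\z^j$ are linearly independent, so there is a linear form $\ell$ with $\ell(\z^j)=-Q_0(\z^j,\tau_j)-\eta$ for all $j$. It satisfies $\ell(\b)=\eta$. Put $Q:=Q_0+u_1\ell(\u)$.

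Then $Q(\u^j,1)=-\eta/\tau_j^2<0$. By (\ref{contact}) and compactness, for all small $\epsilon>0$,
\begin{equation}\label{strict}
\max_{\u\in D}\,\big(p_0(\u)+\epsilon\,Q(\u,1)\big)<1.
\end{equation}
Minimizing over $\tau\geq0$ gives
\[
Q(\u,\tau)\geq u_1\ell(\u)-\frac{\max(0,\,u_1/2-u_3)^2}{4\eta}\qquad\mbox{on }\R^4_+.
\]
The right-hand side is at least $-Cp_0(\u)$, and it is positive at $\b$. So $Q\geq-Cp_0$ on $\R^4_+$, and $Q\geq0$ when $\u$ lies in some open cone $W$ around $\b$.

At $\u=(1,v_2,v_3)$ the ratio $p_0/\Phi$ equals $(1+v_2+v_3)/(v_2v_3)^{1/4}$. It tends to infinity as $(v_2,v_3)$ leaves every compact subset of the open quadrant. Hence $p_0\geq\lambda'\Phi$ outside $W$, for some $\lambda'>\lambda_0$. Fix $\epsilon>0$ such that (\ref{strict}) holds and $(1-C\epsilon)\lambda'\geq\lambda_0$. Then $p_0+\epsilon Q\geq\lambda_0\Phi$ on all of $\R^4_+$.

By (\ref{strict}), for some $\kappa>0$ the form
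\[
p:=(1+\kappa)(p_0+\epsilon Q)+\kappa E
\]
belongs to $\F$. It has no zero in $\R^4_+\setminus\{0\}$, and $p\geq(1+\kappa)\lambda_0\Phi$. Lemmas \ref{up} and \ref{laplace}(a) give
\[
\gamma_n\,\rho^*\leq C\,n\,\big(4{\rm e}(1+\kappa)\lambda_0\big)^{-n/4}.
\]
Comparing with (\ref{centered}), we get $\rho(0)/\rho^*\geq c\,n^{-5}(1+\kappa)^{n/4}$, which proves the first assertion. In particular $0$ is not an optimal center for large $n$. The second assertion follows from invariance under $\prod_iO(n_i)$.
\end{proof}

\end{document}
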